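# Undecidability of Reasoning about Semantically Minimal Explanations for Negative Query Answers in $\mathcal{EL}$ under Restricted Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

A tuple that is missing from the answer to a query over an ontology can be explained by assertions whose addition would produce it. Calvanese, Ortiz, Šimkus, and Stefanoni analyzed such explanations for *DL-Lite*$_\mathcal{A}$, where their reasoning tasks are polynomial in the size of the data. They proposed two extensions: the logic $\mathcal{EL}$, and semantic minimality criteria. We show that combining the two leads to undecidability. We construct a fixed TBox, using only axioms $\exists P.A\sqsubseteq B$, a fixed instance query, and a fixed explanation signature of two roles and two concepts. Given an ABox, it is then undecidable whether an assertion occurs in some, or in all, explanations that are minimal under entailment. As in the original framework, explanations may use fresh individual names. The result also holds for subset minimality with priority given to role assertions. For TBoxes of this form and instance queries, both problems are decidable if at most one role is abducible, and are polynomial in the data under the original minimality criteria.

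## 1. Introduction

A user who expects a tuple in a query answer, and does not find it, needs to know what the data lacks. Calvanese, Ortiz, Šimkus, and Stefanoni (2013) treat this as abduction. An *explanation* is a set of assertions over prescribed *abducible* predicates that can be added consistently to the ABox and makes the tuple a certain answer. It may mention new individuals. An assertion is *relevant* if some preferred explanation contains it, and *necessary* if all of them do. For *DL-Lite*$_\mathcal{A}$, with preference given by inclusion or cardinality, these problems lie within the second level of the polynomial hierarchy and have polynomial data complexity.

That work closes with two proposals. One is to move to the $\mathcal{EL}$ family. The other is to compare explanations by how much they constrain the models of the ontology. In this paper we prove that no algorithm for relevance or necessity covers both extensions, when less constraining explanations are preferred and the signature may be restricted.

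The lower bound needs very little of $\mathcal{EL}$. We call a TBox *linear* if all its axioms have the form $\exists P.A\sqsubseteq B$, with $A$ and $B$ atomic. Such a TBox is just a finite automaton: it has no conjunction, creates no objects, and is consistent with every ABox. Nevertheless, Theorem 4.1 reduces every recursively enumerable set to semantic relevance for a fixed linear TBox, instance query, and signature. The theorem also covers necessity, and subset minimality with two priority levels. It further shows that, even under ordinary subset minimality, one cannot decide whether a non-abducible assertion *follows* from some minimal explanation.

The source of undecidability is a problem about regular path queries, which we treat in Section 3: does some edge-minimal extension of a given graph that satisfies one query also satisfy a second? Section 4 derives the results on abduction. Section 5 shows that decidability returns if we go back to *DL-Lite*$_\mathcal{A}$, go back to the original orders, make every predicate abducible, or allow only one abducible role. Table 1 gives an overview.

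| TBox and query | Signature | subset, cardinality | semantic, prioritized |
|---|---|---|---|
| *DL-Lite*$_\mathcal{A}$, UCQ | any | in PTime (Calvanese et al., 2013) | in PTime (Prop. 5.1) |
| linear, instance query | unrestricted | in PTime (Thm. 5.2) | in PTime (Prop. 5.3) |
| linear, instance query | at most one role | in PTime (Thm. 5.2) | decidable (Thm. 5.5) |
| linear, instance query | two roles | in PTime (Thm. 5.2) | **undecidable** (Cor. 4.2) |

Table 1: Worst-case data complexity of relevance and necessity. The TBox, query, and signature are fixed. UCQ stands for union of conjunctive queries.

## 2. Preliminaries

We first fix notation for linear TBoxes, and then recall query abduction and define the preference orders. We write $[i..j]$ for $\{i,\dots,j\}$.

### 2.1 Linear TBoxes

An ABox $\mathcal A$ is a finite set of assertions $A(a)$ and $P(a,b)$ over atomic concepts and roles. We write $\mathsf{rol}(\mathcal A)$ for its set of role assertions, and view $P(a,b)$ as an edge labelled $P$ with *tail* $a$ and *head* $b$. Walks may repeat edges. For a language $W$ over the roles, a *$W$-walk* is a walk whose label belongs to $W$.

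Let $\mathcal T$ be linear. The least model of $\langle\mathcal T,\mathcal A\rangle$ gives the following description of entailment. A role assertion is entailed iff it belongs to $\mathcal A$. A concept assertion $B_0(a_0)$ is entailed iff it has a *derivation*. This is a sequence $B_0(a_0),\dots,B_\ell(a_\ell)$ with $B_\ell(a_\ell)\in\mathcal A$, in which each *step* applies an axiom $\exists P.B_{i+1}\sqsubseteq B_i$ of $\mathcal T$ to an assertion $P(a_i,a_{i+1})\in\mathcal A$.

Let $W$ be a regular language of non-empty words, and let $B\neq B'$ be atomic concepts. Choose an automaton for $W$ without $\varepsilon$-moves, with a single initial state that has no incoming transitions and a single final state that has no outgoing ones. Name these states $B$ and $B'$, and name the others by fresh concepts. The TBox $\mathcal T(B,W,B')$ contains $\exists P.C'\sqsubseteq C$ for each transition $(C,P,C')$. Derivation steps then lead from $B(a)$ to $B'(b)$ exactly when there is a $W$-walk from $a$ to $b$.

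### 2.2 Query Abduction Problems

**Definition 2.1** (Calvanese et al., 2013). A *query abduction problem* (QAP) is a tuple $\mathcal P=\langle\mathcal T,\mathcal A,q,\vec c,\Sigma\rangle$, where $\Sigma$ is a finite set of abducible predicates. An *explanation* is an ABox $\mathcal E$ over $\Sigma$ such that $\langle\mathcal T,\mathcal A\cup\mathcal E\rangle$ is consistent and has $\vec c$ as a certain answer to $q$. The signature $\Sigma$ is *unrestricted* if it includes every predicate of $\mathcal T$, $\mathcal A$, and $q$.

Individuals of $\mathcal E$ that do not occur in $\mathcal P$ are called *anonymous*. We call $\mathcal P$ *linear* if $\mathcal T$ is linear and $q$ is an instance query $Q(x)$. We say that $\mathcal E$ *entails* an assertion if $\langle\mathcal T,\mathcal A\cup\mathcal E\rangle$ does.

For a pre-order $\preceq$ with strict part $\prec$, a *$\preceq$-explanation* is an explanation $\mathcal E$ for which there is no explanation $\mathcal E'\prec\mathcal E$. Given $\mathcal P$ and an assertion $\alpha$ over $\Sigma$, the problem $\preceq$-REL asks whether some $\preceq$-explanation contains $\alpha$, and $\preceq$-NEC asks whether all of them do. Besides inclusion ($\subseteq$) and comparison of cardinalities ($\le$), we use two orders.

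**Definition 2.2.** The *semantic* and the *prioritized* order are given by:

- $\mathcal E\preceq_{\mathsf{sem}}\mathcal E'$ iff $\mathcal E'$ entails every assertion of $\mathcal E$;
- $\mathcal E\preceq_{\mathsf{pri}}\mathcal E'$ iff $\mathsf{rol}(\mathcal E)\subsetneq\mathsf{rol}(\mathcal E')$ or $\mathcal E\subseteq\mathcal E'$.

Thus $\mathcal E\preceq_{\mathsf{sem}}\mathcal E'$ says that adding $\mathcal E$ retains every model that adding $\mathcal E'$ retains. The second order is prioritization in the sense of Eiter and Gottlob (1995), with two levels and with role assertions minimized first.

**Example 2.1.** Take the axioms $\exists\mathsf{teach}.\mathsf{Course}\sqsubseteq\mathsf{Lecturer}$ and $\exists\mathsf{teach}.\mathsf{Course}\sqsubseteq\mathsf{Staff}$, the ABox $\{\mathsf{Course}(\mathit{Logic})\}$, and $\Sigma=\{\mathsf{teach},\mathsf{Staff}\}$. The only $\subseteq$-explanation for $\mathsf{Lecturer}(\mathit{Ada})$ is $\{\mathsf{teach}(\mathit{Ada},\mathit{Logic})\}$. Adding $\mathsf{Staff}(\mathit{Ada})$ to it excludes no further model. This assertion is therefore $\preceq_{\mathsf{sem}}$-relevant, although it is not $\subseteq$-relevant. □

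**Proposition 2.1.** *Let $\preceq$ be $\preceq_{\mathsf{sem}}$ or $\preceq_{\mathsf{pri}}$, and let $\mathcal E$ be an explanation for $\mathcal P$.*

1. *If $\mathcal E$ is a $\preceq$-explanation, then so is every explanation contained in it.*
2. *Otherwise, $\mathcal E'\prec\mathcal E$ for some $\subseteq$-explanation $\mathcal E'$. If $\mathcal P$ is linear, then $\mathsf{rol}(\mathcal E')\subseteq\mathcal A\cup\mathcal E$, and $\mathcal E'$ uses only individuals of $\mathcal P$ and $\mathcal E$.*

*Proof.* Both orders extend $\subseteq$. This gives item 1 and the first part of item 2. In a linear QAP, role assertions are entailed only if present, so $\mathsf{rol}(\mathcal E')\subseteq\mathcal A\cup\mathcal E$ under either order. Finally, all assertions of the $\subseteq$-explanation $\mathcal E'$ are used in a single derivation of $Q(c)$, which follows a walk from $c$. □

## 3. Minimal Supports of Regular Languages

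In this section, we prove the combinatorial result behind our lower bound.

For $n\ge1$, the ABox $\mathcal A_n$ consists of the assertions
$$\beta(z_i,z_{i-1})\quad(i\in[1..n]),\qquad \triangleright_j(c,\mathit{in}_j),\quad \triangleleft_j(\mathit{out}_j,c)\quad(j\in\{X,Y,I,\mathsf{back},\mathsf{fill},0\}).$$
Here $\mathit{in}_I=\mathit{out}_{\mathsf{back}}=z_0$, $\mathit{out}_I=\mathit{in}_{\mathsf{back}}=z_n$, and $\mathit{in}_0=\mathit{out}_0=d$. Apart from these identifications, all individuals are distinct. We call the roles $\beta$, $\triangleright_j$, and $\triangleleft_j$ *data letters*.

Let $r$ and $s$ be two further roles. A *support* of a language $L$ over $\mathcal A_n$ is an ABox $\mathcal G$ over $\{r,s\}$, with arbitrary individuals, such that $\mathcal A_n\cup\mathcal G$ has an $L$-walk. It is *minimal* if no proper subset is a support. Equivalently, a support is minimal iff *every $L$-walk uses every assertion of $\mathcal G$*.

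**Theorem 3.1.** *For every recursively enumerable set $S$ of positive integers, there are regular languages $L$ and $K$ such that, for all $n\ge1$,*
$$n\in S\iff\mathcal A_n\cup\mathcal G\text{ has a }K\text{-walk for some minimal support }\mathcal G\text{ of }L\text{ over }\mathcal A_n.$$
*Every word of $L\cup K$ begins with a letter $\triangleright_j$ and ends with a letter $\triangleleft_{j'}$.*

The idea is as follows. The language $L$ asks for three paths, which we call tracks, and permits detours from one track through another. In a minimal support no detour can move forward, since it would bypass an edge of its track. The language $K$ requires detours to be present at prescribed positions. Together, these conditions force the detours to form order-reversing embeddings between the tracks. Embeddings in both directions then test equality of words.

### 3.1 Encoding Computations

We start from a standard description of computations by an equality between homomorphic images.

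**Lemma 3.2.** *For $S$ as above, there are disjoint alphabets $X$, $Y$, and $I=\{\iota\}$, a regular language $R\subseteq X^+$, and homomorphisms $\pi_0:X^*\to I^*$ and $\pi_1,\pi_2:X^*\to Y^*$, each mapping letters to letters or to $\varepsilon$, such that:*

1. *for $n\geq 1$, we have $n\in S$ iff some $x\in R$ satisfies $\pi_0(x)=\iota^n$ and $\pi_1(x)=\pi_2(x)\neq\varepsilon$;*
2. *if $a\in X$ and $x'ax''ax'''\in R$, then $x'ax'''\in R$.*

*Proof.* Take a Turing machine with one right-infinite tape that accepts $1^n$ iff $n\in S$, and that makes at least two moves before accepting. Write configurations as words over $Y$, padded with blanks and terminated by a separator. For words $u,v$ of equal length, let $u\otimes v$ be the word of their letter pairs. The words $u\otimes v$ in which $v$ is a successor configuration of $u$ form a regular language.

Let $R_0$ consist of the concatenations $(u_1\otimes v_1)\cdots(u_k\otimes v_k)$ of $k\ge2$ such words, with $u_1$ initial and $v_k$ accepting. Each letter carries a tag saying whether it belongs to the first block, the last block, or neither. Let $\pi_0$ output $\iota$ for each $1$ in $u_1$, let $\pi_1$ output $u_2\cdots u_k$, and let $\pi_2$ output $v_1\cdots v_{k-1}$. Because of the separators, the last two words are equal iff $u_{i+1}=v_i$ for all $i<k$. This gives item 1 for $R_0$.

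Now let $X$ be the set of transitions of an automaton for $R_0$, let $R$ be its set of accepting runs, and apply each $\pi_i$ to the labels of the transitions. This preserves item 1 and ensures item 2. □

### 3.2 The Languages $L$ and $K$

We call $X$, $Y$, and $I$ the *tracks*. A *link* $(U,V,M,\rho)$ consists of two different tracks, a set $M\subseteq U$ of *marked* letters, and a relation $\rho\subseteq M\times V$. Each of the three homomorphisms $\pi:X^*\to V^*$ of Lemma 3.2 contributes two links,
$$(X,\ V,\ \{a\in X\mid\pi(a)\ne\varepsilon\},\ \rho_\pi)\qquad\text{and}\qquad(V,\ X,\ V,\ \rho_\pi^{-1}),$$
where $\rho_\pi=\{(a,\pi(a))\mid a\in X,\ \pi(a)\neq\varepsilon\}$. We list the links as $(U_k,V_k,M_k,\rho_k)$ for $k\in[1..6]$. For each $k$ we take two new letters $f_k$ and $g_k$, called *connectors*. For each connector $a$ we take a new letter $\bar a$.

**Coding.** The track letters, the connectors, and the letters $\bar a$ are the *coded letters*. Let $m$ be their number, and give them distinct indices $\mathrm{idx}(\gamma)\in[0..m-1]$, with $\mathrm{idx}(\iota)=0$. Data letters have index $0$. Let $\Gamma$ be the set of all coded and data letters. The homomorphism $h$ on $\Gamma^*$ fixes the data letters, and maps a coded letter $\gamma$ to
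$$h(\gamma)=r^{\mathrm{idx}(\gamma)}\;s\;r^{m\cdot\mathrm{idx}(\gamma)}.$$
In $h(w)$, the symbols other than $r$ correspond to the letters of $w$. Those for consecutive letters $\gamma,\gamma'$ are separated by $m\cdot\mathrm{idx}(\gamma)+\mathrm{idx}(\gamma')$ copies of $r$. This gives the following property, which implies that $h$ is injective.

> (∗) Suppose that an occurrence of $s$ in $h(w)$ has maximal $r$-runs of length $x$ before it and $y$ after it. Then $x\bmod m$ and $\lfloor y/m\rfloor$ both equal the index of the letter it stands for.

**Detours and tests.** We write $[W]_j$ for $\triangleright_j\,W\,\triangleleft_j$. For a track $U$, the set $\mathit{Det}_U$ of *detours* is the union of the languages $f_kV_k^+g_k$ with $U_k=U$, together with the word $\beta$ if $U=I$. No word of $\mathit{Det}_U$ contains a letter of $U$. For tracks $U$, connectors $a$, and $k\in[1..6]$, let
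$$
\begin{aligned}
L_U&=[(U\cup\mathit{Det}_U)^*]_U,\\
L_a&=[\bar a\,(a\,\bar a)^*]_{\mathsf{fill}},\\
K_k&=\big[\big((U_k\setminus M_k)\cup\{\gamma f_k\gamma' g_k\mid(\gamma,\gamma')\in\rho_k\}\big)^*\big]_{U_k}.
\end{aligned}
$$
The languages $L_a$ serve to make the connector edges indispensable. The *tests* are the languages
$$[R]_X,\qquad[Y^+]_Y,\qquad[\iota^+]_I,\qquad[(\beta\iota\beta)^*]_{\mathsf{back}},\qquad\text{all }L_a,\qquad\text{all }K_k.$$
We call the first three the *plain tests*. The plain test of a track $U$ is contained in $L_U$.

Let $L^\circ$ be the concatenation of $L_X$, $L_Y$, $L_I$, and all $L_a$. Let $K^\circ$ be the concatenation of all tests. The order of the factors is immaterial. Two more regular languages will exclude malformed supports:
$$
\begin{aligned}
\mathit{Bad}_1&=\{\triangleright_j\,w\,\triangleleft_0\mid j\ne0,\ w\in\{r,s,\beta\}^*\},\\
\mathit{Bad}_2&=\{\triangleright_j\,w\,\triangleleft_{j'}\mid j,j'\ne0,\ w\in\{r,s,\beta\}^*\}\setminus h(\Gamma^*).
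\end{aligned}
$$
Finally, let
$$L=h(L^\circ)\,[s]_0\ \cup\ \mathit{Bad}_1\cup\mathit{Bad}_2,\qquad K=h(K^\circ)\,[s]_0.$$

### 3.3 Correctness of the Construction

*Proof of Theorem 3.1.* (⇒) Let $x\in R$ witness $n\in S$. Put $w_X=x$ and $w_I=\iota^n$, and let $w_Y$ be the reversal of $\pi_1(x)$. For every link $k$, there is then a decreasing bijection $\varphi_k$ from the marked positions of $w_{U_k}$ to the positions of $w_{V_k}$, such that corresponding letters are related by $\rho_k$. We build a graph $H$ labelled by coded letters.

1. For each track $U$, add a simple path $p^U_0,\dots,p^U_{|w_U|}$ from $\mathit{in}_U$ to $\mathit{out}_U$ that spells $w_U$. We take $p^I_i=z_i$, and use fresh inner vertices for $X$ and $Y$.
2. For each link $k$, with $U=U_k$ and $V=V_k$, and each marked position $i$, add the edges $f_k(p^U_i,p^V_{\varphi_k(i)-1})$ and $g_k(p^V_{\varphi_k(i)},p^U_i)$.
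3. For each connector $a$, list the $a$-edges as $(x_1,y_1),\dots,(x_t,y_t)$. Here $t\geq1$, the $x_i$ are distinct, and the $y_i$ are distinct. Add the $\bar a$-edges $(\mathit{in}_{\mathsf{fill}},x_1)$, $(y_i,x_{i+1})$ for $i<t$, and $(y_t,\mathit{out}_{\mathsf{fill}})$.
4. Add the loop $\iota(d,d)$.

Let $\mathcal G$ result from replacing each $\gamma$-edge of $H$ by a path labelled $h(\gamma)$ with fresh inner vertices. The walks from $c$ to $c$ in $\mathcal A_n\cup\mathcal G$ are exactly the images of such walks in $\mathcal A_n\cup H$. In particular, there is no $\mathit{Bad}_2$-walk. There is no $\mathit{Bad}_1$-walk either, since the only edge labelled $r$, $s$, or $\beta$ that enters $d$ is its loop.

Every test has a walk in $\mathcal A_n\cup H$. For the plain tests and the $L_a$, use items 1 and 3. For $K_k$, follow the path of $U_k$, and after each marked position $i$ make the round trip through edge $\varphi_k(i)$ of the path of $V_k$. For the remaining test, the word $\beta\iota\beta$ leads from $z_i$ to $z_{i-1}$. Hence $\mathcal A_n\cup\mathcal G$ has both a $K$-walk and an $L$-walk.

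It remains to show minimality. Every $L$-walk consists of the image of an $L^\circ$-walk, followed by the $[s]_0$-walk, which uses the loop at $d$. Consider a detour $f_kV_k^+g_k$ that starts at $p^U_i$. It enters the path of $V_k$ just before edge $\varphi_k(i)$, and leaves it just after an edge $\varphi_k(i')\ge\varphi_k(i)$. It thus ends at $p^U_{i'}$ with $i'\le i$. The detour $\beta$ also moves backward. Therefore every $L_U$-walk uses all edges of the path of $U$. Moreover, there is exactly one $L_a$-walk, and it uses all $a$-edges and $\bar a$-edges. So every $L$-walk uses all of $\mathcal G$.

(⇐) Let $\mathcal G$ be a minimal support such that $\mathcal A_n\cup\mathcal G$ has a $K$-walk. Then $s(d,d)\in\mathcal G$. Paths labelled by code words may overlap in $\mathcal G$, so we do not try to decode $\mathcal G$ into a graph like $H$. We argue instead about its $s$-assertions.

A *cell* is a pair $(\gamma,e)$, where either $\gamma$ is a coded letter and $e$ is an $s$-assertion of $\mathcal G$, or $\gamma$ is a data letter and $e$ is a $\gamma$-assertion of $\mathcal A_n$. It is a *$U$-cell* if $\gamma\in U$. We write $(\gamma,e)\to(\gamma',e')$ if an $r$-walk of length $m\cdot\mathrm{idx}(\gamma)+\mathrm{idx}(\gamma')$ leads from the head of $e$ to the tail of $e'$. A *tour* is a $\to$-sequence of cells that spells a word $\triangleright_j\,w\,\triangleleft_j$, where $j\neq0$ and $w$ consists of coded letters and $\beta$.

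A tour spelling $w'$ is realized by a walk from $c$ to $c$ labelled $h(w')$, whose edges with labels other than $r$ are the assertions of its cells. Conversely, every walk with such a label gives a tour. The $K$-walk thus provides a tour for every test.

CLAIM 1: *No walk with a label in $\triangleright_j\{r,s,\beta\}^*$, where $j\neq0$, reaches $d$. There is no $\mathit{Bad}_2$-walk.*

If a walk of the first kind reached $d$, we could stop at the first arrival and append $\triangleleft_0(d,c)$. This gives a $\mathit{Bad}_1$-walk that avoids $s(d,d)$, contradicting minimality. It follows that a $\mathit{Bad}_2$-walk would also avoid $s(d,d)$, so there is none.

CLAIM 2: *If cells $(\gamma,e)$ and $(\gamma',e)$ with coded letters both lie on tours, then $\gamma=\gamma'$.*

Follow a walk realizing the first tour up to the given occurrence of $e$, and continue along a walk realizing the second. The $r$-run before this occurrence has length congruent to $\mathrm{idx}(\gamma)$ modulo $m$. The run after it has a length $y$ with $\lfloor y/m\rfloor=\mathrm{idx}(\gamma')$. By Claim 1, the label of the combined walk belongs to $h(\Gamma^*)$. By (∗), the two indices are equal.

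CLAIM 3: *A tour that spells a word of $L_U$ contains every $U$-cell that lies on any tour.*

Combine the given tour with tours for the plain tests of the other two tracks and for all $L_a$. Realizing these tours and appending the $[s]_0$-walk gives an $L$-walk. Let $(\gamma,e)$ be a $U$-cell on some tour. By minimality, the $L$-walk uses $e$, and by Claim 1, $e\ne s(d,d)$. Hence one of the combined tours contains a cell $(\gamma',e)$. By Claim 2, $\gamma'=\gamma$. Among the combined tours, only the given one can contain letters of $U$, which proves the claim.

For each track $U$, take a tour for its plain test. As long as some cell occurs twice, delete everything after the first occurrence up to and including the second. We obtain a tour
$$u_0\to u_1\to\dots\to u_\ell\to u_{\ell+1}$$
of distinct cells, spelling $\triangleright_U\,w_U\,\triangleleft_U$ with $w_U\in U^+$. We call it the *main tour* of $U$. By Lemma 3.2(2), $w_X\in R$. By Claim 3, the cells $u_1,\dots,u_\ell$ are exactly the $U$-cells that lie on tours. Also, $u_0$ and $u_{\ell+1}$ are the only cells with letters $\triangleright_U$ and $\triangleleft_U$.

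CLAIM 4: *If $u_i\to u_{i'}$, or if $u_i$ leads to $u_{i'}$ through cells that spell a word of $\mathit{Det}_U$, then $i'\le i+1$.*

Otherwise, use this connection in place of the part of the main tour between $u_i$ and $u_{i'}$. The new tour spells a word of $L_U$. It misses the $U$-cell $u_{i+1}$, because detours contain no letters of $U$. This contradicts Claim 3.

CLAIM 5: *For each link $k$, there is a strictly decreasing map from the marked positions of $w_{U_k}$ to the positions of $w_{V_k}$, such that corresponding letters are related by $\rho_k$.*

Let $u_0,\dots,u_{\ell+1}$ and $v_0,v_1,\dots$ be the main tours of $U_k$ and $V_k$. Consider a tour for $K_k$, and list the occurrences of cells $u_i$ in it. Their indices start at $0$, end at $\ell+1$, and by Claim 4 increase by at most one at a time. So, for every $i\in[1..\ell]$, the list contains $u_i$ immediately followed by $u_{i+1}$. If position $i$ is marked, the form of $K_k$ shows that this part of the tour is
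$$u_i\to(f_k,e_i)\to v_{\varphi(i)}\to(g_k,e'_i)\to u_{i+1}$$
for some position $\varphi(i)$ of $w_{V_k}$, where the letters of $u_i$ and $v_{\varphi(i)}$ are related by $\rho_k$. Suppose that $i<i'$ are marked and $\varphi(i)\le\varphi(i')$. Then
$$u_i\to(f_k,e_i)\to v_{\varphi(i)}\to\dots\to v_{\varphi(i')}\to(g_k,e'_{i'})\to u_{i'+1}$$
is a detour that violates Claim 4. Hence $\varphi$ is strictly decreasing.

CLAIM 6: *$w_I=\iota^n$.*

Since $\iota$ and the data letters have index $0$, the assertions of the $I$-cells of the main tour form an $s$-walk from $z_0$ to $z_n$. None of them has the form $s(z_a,z_b)$ with $b\le a$. Indeed, such a cell could be replaced by the possibly empty $\beta$-walk from $z_a$ to $z_b$, contradicting Claim 3.

Now consider a tour for $[(\beta\iota\beta)^*]_{\mathsf{back}}$. Each round $\beta\iota\beta$ visits individuals $z_a,z_{a-1},z_b,z_{b-1}$ in this order, where $b\ge a$ by the previous paragraph. A round therefore lowers the index by at most one. The rounds lead from $z_n$ to $z_0$, so for every $a\in[1..n]$ some round leads from $z_a$ to $z_{a-1}$. That round uses $s(z_{a-1},z_a)$. These $n$ assertions give a tour spelling $\triangleright_I\,\iota^n\,\triangleleft_I$. By Claim 3, exactly $n$ different $I$-cells lie on tours, which proves the claim.

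To conclude, let $\pi:X^*\to V^*$ be one of the three homomorphisms. Claim 5, applied to its two links, shows that $\pi(w_X)$ and the reversal of $w_V$ are subsequences of each other. They are therefore equal. Thus $w_X\in R$ satisfies $\pi_0(w_X)=\iota^n$ and $\pi_1(w_X)=\pi_2(w_X)\ne\varepsilon$, and so $n\in S$. □

## 4. Undecidability of Relevance and Necessity

We now translate Theorem 3.1 into a statement about QAPs. The query asks for an $L$-walk and an assertion $F(c)$. A $K$-walk makes $F(c)$ interchangeable with a second assertion $F'(c)$.

**Theorem 4.1.** *For every recursively enumerable set $S$ of positive integers, there is a linear TBox $\mathcal T$ with the following property. Let $\mathcal P_n=\langle\mathcal T,\mathcal A_n,Q(x),c,\{r,s,F,F'\}\rangle$, and let $\preceq$ be $\preceq_{\mathsf{sem}}$ or $\preceq_{\mathsf{pri}}$. For every $n\ge1$, the following are equivalent:*

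1. *$n\in S$;*
2. *$F'(c)$ is $\preceq$-relevant for $\mathcal P_n$;*
3. *$F(c)$ is not $\preceq$-necessary for $\mathcal P_n$;*
4. *$F'(c)$ is entailed by some $\subseteq$-explanation for $\langle\mathcal T,\mathcal A_n,Q(x),c,\{r,s,F\}\rangle$.*

*Proof.* Take $L$ and $K$ from Theorem 3.1, and let
$$\mathcal T=\mathcal T(Q,L,F)\cup\mathcal T(F,K,F')\cup\mathcal T(F',K,F),$$
where the three parts use disjoint sets of fresh concepts. Say that $\mathcal G$ *passes* if $\mathcal A_n\cup\mathcal G$ has a $K$-walk.

Let $\mathcal E$ be an ABox over $\{r,s,F,F'\}$. All $L$-walks and $K$-walks in $\mathcal A_n\cup\mathcal E$ start and end at $c$, and $\mathcal A_n$ has no concept assertions. Consequently:

- $\mathcal E$ entails $F(c)$ iff $F(c)\in\mathcal E$, or $F'(c)\in\mathcal E$ and $\mathsf{rol}(\mathcal E)$ passes. The same holds with $F$ and $F'$ exchanged.
- For $a\ne c$, the assertions $F(a)$ and $F'(a)$ are entailed only if they belong to $\mathcal E$.
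- $\mathcal E$ is an explanation iff $\mathsf{rol}(\mathcal E)$ is a support of $L$ and $\mathcal E$ entails $F(c)$.

Suppose first that $n\in S$. Let $\mathcal G$ be a minimal support that passes. Then $\mathcal E=\mathcal G\cup\{F'(c)\}$ is an explanation. Consider an explanation $\mathcal E'\preceq\mathcal E$. Since $r$ and $s$ do not occur in $\mathcal A_n$, we have $\mathsf{rol}(\mathcal E')\subseteq\mathcal G$, and hence $\mathsf{rol}(\mathcal E')=\mathcal G$. Under $\preceq_{\mathsf{pri}}$ this implies $\mathcal G\subseteq\mathcal E'\subseteq\mathcal E$, and so $\mathcal E'=\mathcal E$, because $\mathcal G$ is not an explanation. Under $\preceq_{\mathsf{sem}}$, note that $\mathcal E'$ entails $F(c)$ and hence $F'(c)$, so $\mathcal E\preceq\mathcal E'$. In both cases $\mathcal E$ is a $\preceq$-explanation, which gives items 2 and 3.

Suppose next that $n\notin S$, and let $\mathcal E$ be a $\preceq$-explanation. Choose a minimal support $\mathcal G\subseteq\mathsf{rol}(\mathcal E)$. If this inclusion were strict, the explanation $\mathcal G\cup\{F(c)\}$ would be strictly below $\mathcal E$. So $\mathsf{rol}(\mathcal E)=\mathcal G$, which does not pass. It follows that $F(c)\in\mathcal E$, and that $\mathcal G\cup\{F(c)\}$ entails no further assertion over $F$ or $F'$. Minimality of $\mathcal E$ now gives $\mathcal E=\mathcal G\cup\{F(c)\}$. Thus items 2 and 3 fail.

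Finally, over $\{r,s,F\}$ the $\subseteq$-explanations are exactly the sets $\mathcal G\cup\{F(c)\}$ with $\mathcal G$ a minimal support. Such a set entails $F'(c)$ iff $\mathcal G$ passes. Hence items 1 and 4 are equivalent. □

**Corollary 4.2.** *For linear QAPs and for $\preceq$ equal to $\preceq_{\mathsf{sem}}$ or $\preceq_{\mathsf{pri}}$, the problem $\preceq$-REL is $\Sigma^0_1$-complete and $\preceq$-NEC is $\Pi^0_1$-complete. Hardness holds for a fixed TBox, query, and assertion, and a fixed restricted signature of two roles and two concepts.*

*Proof.* (MEMBERSHIP) By Proposition 2.1(2), we can decide whether a given ABox is a $\preceq$-explanation by inspecting finitely many competitors. Relevance and non-necessity are therefore recursively enumerable.

(HARDNESS) Apply Theorem 4.1 to a $\Sigma^0_1$-complete set. □

For such a set $S$, no computable function of $n\in S$ bounds the size of a smallest $\preceq$-explanation for $\mathcal P_n$ that contains $F'(c)$. This is so although every $\mathcal P_n$ has the two-element explanation $\{r(\mathit{in}_X,d),F(c)\}$.

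## 5. Decidable Cases

In this section, we vary the logic, the order, and the signature in turn, and establish the remaining entries of Table 1.

### 5.1 *DL-Lite*$_\mathcal{A}$ Ontologies

We need only the following facts about *DL-Lite*$_\mathcal{A}$ (Calvanese et al., 2013, Section 2 and Proposition 3.10). Consistency and entailment of assertions are decidable in polynomial time. UCQ answering is in NP, and is polynomial for a fixed TBox and query. Every $\subseteq$-explanation has at most $\mathsf{max}(q)$ assertions, where $\mathsf{max}(q)$ is the largest number of atoms in a disjunct of $q$.

**Proposition 5.1.** *For DL-Lite$_\mathcal A$, UCQs, arbitrary signatures, and $\preceq$ equal to $\preceq_{\mathsf{sem}}$ or $\preceq_{\mathsf{pri}}$, the problem $\preceq$-REL is in $\Sigma_2^{\mathsf P}$ and $\preceq$-NEC is in $\Pi_2^{\mathsf P}$. Both have polynomial data complexity.*

*Proof.* By Proposition 2.1(1), non-necessity of $\alpha$ has a witness that is a $\subseteq$-explanation. Likewise, relevance has a witness that consists of a $\subseteq$-explanation together with $\alpha$. By Proposition 2.1(2), such a witness need only be compared with explanations of size at most $\mathsf{max}(q)$. We can thus guess it and verify it with an NP oracle. For a fixed TBox, query, and signature, there are polynomially many witnesses and competitors up to renaming, and each check is polynomial. □

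### 5.2 Subset and Cardinality Minimality

Under the original orders, linear QAPs remain tractable in the data. The reason is that a long derivation can be shortened by abducing a new edge.

**Theorem 5.2.** *For linear QAPs with arbitrary signatures, $\subseteq$-REL, $\subseteq$-NEC, $\le$-REL, and $\le$-NEC have polynomial data complexity. In combined complexity, $\subseteq$-REL is PSpace-complete.*

*Proof.* Let $t$ be the number of axioms. Suppose that a derivation applies the same axiom to $P(x,y)\in\mathcal E$ and later to $P(x',y')\in\mathcal E$. Adding the *shortcut* $P(x,y')$ to $\mathcal E$ then permits a shorter derivation.

(DATA COMPLEXITY) If explanations exist, choose one with a shortest possible derivation of $Q(c)$, and discard its unused assertions. Each axiom is applied to it at most once, so it has at most $t+1$ assertions. This bounds the size of all $\le$-explanations.

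An assertion $\alpha$ is not $\subseteq$-necessary iff some explanation omits it. Suppose that a derivation applies one axiom to assertions $P(x_1,y_1)$, $P(x_2,y_2)$, $P(x_3,y_3)$ of such an explanation, in this order. The shortcuts $P(x_1,y_2)$ and $P(x_2,y_3)$ cannot both equal $\alpha$, since then $P(x_2,y_2)=\alpha$. So there is a witness with at most $2t+1$ assertions.

An assertion $\alpha$ is $\subseteq$-relevant iff there is an ABox $\mathcal E$ over $\Sigma$ that is not an explanation, while $\mathcal E\cup\{\alpha\}$ is one. Let $\mathbf C$ be the set of atomic concepts of $\mathcal T$ and $q$, and let $\tau$ assign subsets of $\mathbf C$ to individuals. We say that $B(a)$ *respects* $\tau$ if $B\in\tau(a)$ or $B\notin\mathbf C$. We say that $P(a,b)$ respects $\tau$ if $B\in\tau(a)$ for every axiom $\exists P.A\sqsubseteq B$ with $A\in\tau(b)$. Then $\mathcal E$ is not an explanation iff all of $\mathcal A\cup\mathcal E$ respects some $\tau$ with $Q\notin\tau(c)$. A shortcut $P(x,y')$ as above respects $\tau$ whenever $\tau(y)=\tau(y')$. So there is a witness with at most $t\cdot2^{|\mathbf C|}+1$ assertions.

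For a fixed TBox and query, all these bounds are constants, and exhaustive search takes polynomial time.

(MEMBERSHIP) Guess $\tau$ on the individuals of $\mathcal P$ and $\alpha$, and check that $\mathcal A$ respects it and that $Q\notin\tau(c)$. Then guess a derivation of $Q(c)$, one step at a time. Every assertion used must either belong to $\mathcal A\cup\{\alpha\}$, or be over $\Sigma$ and respect $\tau$. Each visit to any other individual can be given its own fresh copy with the same $\tau$-value. Only the value of the current copy has to be stored, so polynomial space suffices.

(HARDNESS) Inclusion between languages $W_1,W_2\subseteq\{r,s\}^+$ given by nondeterministic automata is PSpace-complete (Meyer & Stockmeyer, 1972). With a new role $e$, let
$$\mathcal T=\mathcal T(Q,W_1e,F)\cup\mathcal T(Q,W_2e,C),\qquad\mathcal A=\{e(d,d),C(d)\},\qquad\Sigma=\{r,s,F\}.$$
By the criterion above, $F(d)$ is $\subseteq$-relevant for $Q(c)$ iff some ABox over $\{r,s\}$ has a $W_1$-walk, but no $W_2$-walk, from $c$ to $d$. This holds iff $W_1\not\subseteq W_2$. □

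### 5.3 Other Explanation Signatures

**Proposition 5.3.** *For linear QAPs with unrestricted signature, relevance and necessity under $\preceq_{\mathsf{sem}}$ and $\preceq_{\mathsf{pri}}$ are decidable in polynomial time.*

*Proof.* The ABox $\{Q(c)\}$ is an explanation that all explanations entail. Let $\mathcal E^*$ be the set of assertions over $\Sigma$ that it entails. The $\preceq_{\mathsf{sem}}$-explanations are exactly the explanations contained in $\mathcal E^*$. So $\alpha$ is relevant iff $\alpha\in\mathcal E^*$, and necessary iff $\mathcal E^*\setminus\{\alpha\}$ is not an explanation. The $\preceq_{\mathsf{pri}}$-explanations are the $\subseteq$-explanations without role assertions. Each has at most one assertion, about an individual of $\mathcal P$, so we can list them. □

We next show that the number of abducible roles in Corollary 4.2 is optimal. With one role, an automaton can do no more than count along abduced walks, and this bounds the treewidth of minimal explanations. The following lemma is a variant of width bounds due to Feldmann and Marx (2023) and to Amarilli, Groz, and Wein (2025). We give a direct proof of the form we need.

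**Lemma 5.4.** *Let $p\ge1$, and let $W_1,\dots,W_N$ be walks in a directed graph. Their union has a subgraph of treewidth at most $3+12N+4\log_2p$ that contains, for each $j$, a walk with the same ends as $W_j$ and the same length modulo $p$.*

*Proof.* For a strongly connected graph $C$, let $g(C)$ be the greatest common divisor of $p$ and the lengths of all closed walks in $C$. Modulo $p$, the lengths of the closed walks at a fixed vertex form a subgroup of $\mathbb Z_p$. The length of any closed walk in $C$ is a difference of two such lengths, so this subgroup is generated by $g(C)$. The lengths of the walks between two given vertices form a coset of it.

Let $C$ be a strongly connected component of the union. Each $W_j$ meets $C$ in at most one maximal subwalk. We call the ends of these subwalks *terminals*; there are at most $2N$. By the first paragraph, we may replace $C$ by any strongly connected subgraph $C'$ that contains the terminals and satisfies $g(C')=g(C)$.

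We grow $C'$ from a single terminal. As long as it fails one of the two conditions, let $Z$ be a missing terminal, or a simple cycle of $C$ whose length is not divisible by $g(C')$. There are two cases.

- *$Z$ meets $C'$.* Cut the cycle $Z$ at its vertices in $C'$. Some resulting path differs in length, modulo $g(C')$, from the walks in $C'$ with the same ends. Add this path to $C'$.
- *$Z$ is disjoint from $C'$.* In $C$, take a shortest path $P$ from $C'$ to $Z$ and a shortest path $P'$ back. Number the vertices of $P$ from $0$ to $k$, treating all of $C'$ as $0$ and all of $Z$ as $k$. Cut $P'$ at the numbered vertices. Every edge $(i,i+1)$ of $P$ is *spanned* by a piece that leads from a number above $i$ to a number at most $i$. Keep a minimal family of such pieces spanning all edges of $P$, so that each edge is spanned at most twice. Add $Z$, $P$, and these pieces to $C'$.

In both cases $C'$ remains strongly connected. In the second case, deleting the first and last edges of $P$ and $P'$ leaves three vertex-disjoint parts: the old $C'$, $Z$, and a subgraph of a subdivision of a multigraph of cutwidth at most $3$. The last two have treewidth at most $3$, and adding an edge raises treewidth by at most one. So the treewidth grows from $w$ to at most $\max(w,3)+4$. This bound also holds in the first case.

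Each round adds a terminal or replaces $g(C')$ by a proper divisor. There are thus at most $2N+\log_2p$ rounds, and the final $C'$ has treewidth at most $3+8N+4\log_2p$.

Finally, order the components topologically. Each cut between consecutive components is crossed by at most $N$ edges. To every bag of a decomposition of $C'$, add the at most $4N$ endpoints of the edges crossing the cuts immediately before and after $C$. Joining these decompositions in order gives the stated bound. □

**Theorem 5.5.** *For linear QAPs whose signature contains at most one role, relevance and necessity under $\preceq_{\mathsf{sem}}$ and $\preceq_{\mathsf{pri}}$ are decidable, even if the TBox is part of the input.*

*Proof.* We first compute a bound $w$ on the treewidth of $\mathsf{rol}(\mathcal E)$ for $\subseteq$-explanations $\mathcal E$. This is trivial if no role is abducible, so let $r$ be the abducible role. Let $\mathbf M$ be the Boolean matrix with $\mathbf M[B,A]=1$ iff $\exists r.A\sqsubseteq B\in\mathcal T$, and compute $p\ge1$ with $\mathbf M^{2p}=\mathbf M^p$. In a derivation, $r$-walks with the same ends are interchangeable if their lengths are at least $p$ and congruent modulo $p$.

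A shortest derivation of $Q(c)$ from $\mathcal A\cup\mathcal E$ applies each axiom to each assertion of $\mathcal A$ at most once. Its other steps therefore form at most $N=|\mathcal T|\cdot|\mathcal A|+1$ walks in $\mathcal E$. Keep the first $p$ edges of each walk, or all of them if it is shorter, and apply Lemma 5.4 to the remainders. The retained edges still permit a derivation, so by minimality they are all of $\mathsf{rol}(\mathcal E)$. We can thus take $w=3+12N+4\lceil\log_2p\rceil+Np$.

By Proposition 2.1(1), it now suffices to decide whether some $\preceq$-explanation of treewidth at most $w+1$ contains, or omits, $\alpha$. View a candidate $\mathcal E$ as a labelled graph in which the individuals of $\mathcal P$ and $\alpha$ are distinguished vertices. We use monadic second-order logic with quantification over sets of vertices and sets of edges, and write $\mathcal A$ into the formula.

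Entailment of concept assertions is definable, since it is a least fixpoint of monadic rules. By Proposition 2.1(2), a competitor of $\mathcal E$ is described by a set of edges of $\mathcal E$, a subset of the fixed ABox $\mathcal A$, and one set of vertices for each abducible concept. Hence we can construct a sentence stating that $\mathcal E$ is a $\preceq$-explanation that contains, or omits, $\alpha$. It is decidable whether such a sentence holds in some finite graph whose treewidth is at most a given number (Courcelle, 1990). □

## 6. Discussion

### 6.1 Small Explanations

Calvanese et al. (2013, Section 6.3) expect their bounds to extend to logics that have small explanations and query answering in NP. Linear TBoxes have UCQ answering in NP, since one can saturate the ABox and guess a match. By the proof of Theorem 5.2, every solvable linear QAP also has an explanation of linear size. Yet $\subseteq$-REL is PSpace-complete. Unless $\mathrm{PSpace}=\Sigma_2^{\mathsf P}$, the existence of *some* small explanation is therefore not enough. Proposition 5.1 uses the stronger property that *all* $\subseteq$-explanations are small.

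### 6.2 Anonymous Individuals

Anonymous individuals are ordinary names in Definition 2.1. For linear QAPs, allowing an injective renaming of them before a semantic comparison does not change the minimal explanations. Indeed, a renaming preserves the finite number of entailed assertions over $\Sigma$, whereas passing to a strictly weaker explanation lowers it.

Reading anonymous individuals as existentially quantified variables gives a different order, since variables can be identified. Our theorems make no claim about that order. This distinction does not affect $\preceq_{\mathsf{pri}}$ or item 4 of Theorem 4.1, which compare explanations by inclusion only.

## 7. Related Work

Relevance, necessity, and prioritized minimality were studied for propositional abduction by Eiter and Gottlob (1995). Minimality based on entailment appears in the work of Elsenbroich, Kutz, and Sattler (2006) and of Klarman, Endriss, and Schlobach (2011) on abduction in description logics. Bienvenu (2008) analyzes abduction in the $\mathcal{EL}$ family. Ceylan, Lukasiewicz, Malizia, Molinaro, and Vaicenavičius (2020) analyze negative query answers under existential rules. In the last two works, hypotheses come from a given finite set, so the unbounded witnesses of Section 4 cannot arise.

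The closest results on abduction with fresh individuals are those of Koopmann (2021). He shows that existence of a signature-restricted explanation made of atomic assertions is polynomial for $\mathcal{EL}$, decidable for $\mathcal{ALCI}$, and undecidable for $\mathcal{ALCF}$. The last result builds on query emptiness (Baader, Bienvenu, Lutz, & Wolter, 2016). In our setting existence is easy, and undecidability comes from the preference order.

Minimizing roles is a known source of undecidability in circumscription (Bonatti, Lutz, & Wolter, 2009). Closest to our result, Di Stefano, Manière, Ortiz, and Šimkus (2025) prove that concept satisfiability in minimal models is undecidable for $\mathcal{EL}$. Their reduction uses conjunction and existential restrictions on the right of axioms, and its TBox depends on the instance. For linear TBoxes, minimal model reasoning is easy, because there is a least model. Our languages $\mathit{Bad}_1$ and $\mathit{Bad}_2$ share an idea with their error-detection mechanism: a malformed structure is ruled out by making it contain a smaller solution.

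In database theory, Bienvenu, Figueira, and Lafourcade (2026) study whether a fact belongs to a minimal support inside a given database. Amarilli et al. (2025) study smallest supports for walks of prescribed length modulo a constant, and show that they have bounded cutwidth. Theorem 3.1 concerns minimal supports with arbitrarily many new vertices, over two edge labels.

## 8. Conclusions

We have shown that relevance and necessity for semantically minimal and for prioritized explanations are undecidable for a fixed linear TBox, an instance query, and a restricted signature with two abducible roles. The lower bound applies to every logic that allows the axioms $\exists P.A\sqsubseteq B$, and in particular to $\mathcal{EL}$. For linear QAPs, one abducible role gives decidability, and the original orders give polynomial data complexity.

We leave open the exact complexity of the case with one abducible role, and the status of linear QAPs when anonymous individuals are existentially quantified.
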